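\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\ms}[1]{\{\!\!\{#1\}\!\!\}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\FF}{\mathbb{F}}
\DeclareMathOperator{\Aut}{Aut}
\DeclareMathOperator{\tw}{tw}
\DeclareMathOperator{\ttw}{ttw}
\DeclareMathOperator{\torso}{torso}

\title{The Exact Power of Graph Transformers\\ with Arbitrary Positional Encodings}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Graph Transformers read the graph through a positional encoding computed from its structure, and stronger encodings have been the main route to more expressive models. However, existing characterizations treat one family of encodings at a time, so they do not say where this route ends. We determine its limit on graphs with node features, allowing every equivariant encoding of the structure regardless of cost. A labelled pattern can be counted with some encoding if and only if it has no triangle minor rooted at its labelled nodes. For networks of order $k$, the exact condition is torso treewidth at most $k$, and the counts of these patterns determine everything that such networks can distinguish. For tasks that concern the subgraph selected by the features, encodings add nothing: $L$ attention layers with any encoding express only what $L$ layers of message passing with a global readout express. Finally, adding $o(n^2)$ tokens built from the structure makes no further pattern countable, and this threshold is sharp.
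\end{abstract}

\section{Introduction}

A Graph Transformer divides its work between two components. A positional encoding describes the graph, and attention layers combine this description with the node features. Much of the progress in expressive power has come from the first component: shortest path distances \citep{ying}, resistance distances \citep{zhang23}, and the relative random walk probabilities (RRWP) of GRIT \citep{ma}. \citet{ma} argue that a good encoding can supply graph inductive biases in place of message passing. They prove that RRWP is stronger than shortest path distances, and they leave upper bounds on expressive power as an open direction.

However, an upper bound for RRWP would not settle the underlying question, since the next encoding might overcome it. The question is how much \emph{any} encoding can supply. On graphs without features it has a trivial answer, because the encoding may contain the isomorphism type of the graph. With features this shortcut is unavailable. The encodings above are computed without looking at the features, so it is left to attention to work out how the features are arranged on the graph.

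In this work, we answer the question for graphs with node features. The only assumptions on the encoding are that it is permutation equivariant and depends on the structure alone. We prove three results.

(a) We identify exactly what the best encoding can distinguish and count, at every level of the Weisfeiler--Leman (WL) hierarchy (Theorem~\ref{thm:ceiling}). An encoding can precompute the parts of a pattern that do not mention features, and it can do nothing more. For example, a suitable Graph Transformer counts $100$-cliques in which two nodes have prescribed labels, but none counts triangles in which three nodes do.

(b) Many tasks ignore some nodes, as when one asks about the carbon skeleton of a molecule or the network of active users. For every such task, and at every depth, Graph Transformers with arbitrary encodings are no stronger than message passing with a global readout (Theorem~\ref{thm:collapse}). Thus every failure of 1-WL is inherited by every encoding.

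(c) One may also add tokens for rings, clusters or virtual nodes. No such construction with $o(n^2)$ tokens makes a new pattern countable, whereas $O(n^2)$ tokens do (Theorem~\ref{thm:tokens}).

\section{Related Work}

\paragraph{Expressive Power of Particular Encodings}
Graph Transformers with a given encoding are captured by a colour refinement test, known as GD-WL \citep{zhang23}, SEG-WL \citep{zhu} or RPE-augWL \citep{black}. \citet{zhang24} show that eigenspace projections stay strictly below 3-WL, and \citet{gai} find the patterns counted with adjacency eigenspaces. \citet{flora} study truncated encodings, and \citet{barcelo21} and \citet{bao} study homomorphism counts as node encodings. Each limitation of this kind on graphs without features is removed by some stronger encoding. Our bounds hold for all encodings at once.

\paragraph{Features on Symmetric Domains}
It is known from examples that features can defeat a complete description of the domain. \citet{black} show that converting a relative encoding to an absolute one can lose power when features are present. \citet{li} find subsets of regular polyhedra that distance-based networks confuse. The closest result is a recent proof that first-order invariant networks are not universal for the automorphism group of the line graph of $K_6$ \citep{twoclosed}. These examples establish failures of universality. We locate the boundary between what is expressible and what is not.

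\paragraph{Homomorphism Counts and Treewidth}
Without encodings, the order-$k$ test is equivalent to counting patterns of treewidth at most $k$ \citep{dvorak,dell}, and it counts no others \citep{neuen,lanzinger}. The proof of Theorem~\ref{thm:ceiling} builds on this work. It uses a variant of the construction of \citet{cfi}, the counting argument of \citet{roberson}, and the product argument of \citet{curticapean}. Treewidth relative to a set of nodes has been studied in algorithms and structural graph theory \citep{jansen,hodor}. We need the duality theorem of \citet{seymour} for this parameter, and we obtain it by the method of \citet{mazoit}.

\paragraph{Neutral Letters and Symmetric Extensions}
The Crane Beach conjecture asserted that arbitrary numerical predicates do not help first-order logic to define languages with a neutral letter. It is false \citep{barrington}. Theorem~\ref{thm:collapse} shows that its analogue for Graph Transformers is true. The host graph in the proof is due to \citet{hubicka}, who used it to extend partial automorphisms. What we add is that it preserves 1-WL equivalence, round by round, against all encodings. The host in Theorem~\ref{thm:tokens} is built from the classical double cover of the projective line \citep{taylor}.

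\section{Methodology and Theory}

In this section, we define a test that covers all structural encodings and then state the three results. Graphs are finite and simple. An \emph{attributed graph} $(X,x)$ is a graph $X$ with labels $x:V(X)\to\Sigma$, where $\Sigma$ is a finite set with at least two elements. We fix one label and call it $0$.

\subsection{Transformers with Arbitrary Structural Encodings}

A \emph{structural encoding} of arity $r$ assigns to each graph $X$ a function $\psi_X$ on $V(X)^r$ that is preserved by graph isomorphisms. Its values are unrestricted. Every such encoding is a function of the \emph{orbit encoding}, which maps a tuple $\ba$ to the isomorphism type of $(X,\ba)$.

Given $k\ge1$ and an encoding $\psi$ of arity $k+1$, the \emph{order-$k$ test} colours the tuples $\ba\in V(X)^k$ by
\begin{equation}\label{eq:test}
\begin{aligned}
\chi^0(\ba)&=\big(x(a_1),\dots,x(a_k),\psi_X(\ba,a_k)\big),\\
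\chi^{t+1}(\ba)&=\Big(\chi^t(\ba),\ \ms{\big(\psi_X(\ba,b),\chi^t(\ba[1\leftarrow b]),\dots,\chi^t(\ba[k\leftarrow b])\big):b\in V(X)}\Big),
\end{aligned}
\end{equation}
where $\ba[i\leftarrow b]$ is $\ba$ with its $i$th entry replaced by $b$. The \emph{graph colour} after $L$ rounds is the multiset of all $\chi^L(\ba)$. The test \emph{separates} two attributed graphs if their graph colours differ for some $L$. A \emph{task} is an isomorphism-invariant function $f$ of attributed graphs. It is \emph{$k$-expressible} if, for some $\psi$, the test separates every two inputs on which $f$ differs.

When $\psi$ records only equalities and adjacencies, we call the test \emph{plain}. The plain order-$k$ test is folklore $k$-WL. For $k=1$, each of its rounds corresponds to one message-passing layer with a global readout \citep{barcelo20}.

For $k=1$ and general $\psi$, the test is GD-WL. If $\psi$ identifies the diagonal, as the orbit encoding does, then the test separates two inputs exactly when some Graph Transformer with encoding $\psi$ does \citep{zhang23,black}. The pair updates and degree scalers of GRIT stay within this bound. To see this, let $\psi(i,j)$ contain the RRWP vector, the adjacency bit and the degree of $i$. A GRIT layer, with its normalization statistics fixed, updates the pair state $e_{ij}$ from $e_{ij}$ and the states of $i$ and $j$. It updates the state of $i$ from that state, its degree, and the multiset over $j$ of $e_{ij}$ paired with the state of $j$. By induction, after $t$ layers the state of $i$ is a function of $\chi^t(i)$, and $e_{ij}$ is a function of $(\psi(i,j),\chi^t(i),\chi^t(j))$. So our impossibility results apply to GRIT with any width and any walk length.

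\subsection{Counting Patterns}

A \emph{pattern} $P=(F,S,\lambda)$ consists of a graph $F$, a set $S\subseteq V(F)$ of \emph{anchors}, and labels $\lambda:S\to\Sigma$. The other nodes are \emph{wildcards}. The \emph{count} $\hom(P,(X,x))$ is the number of homomorphisms $\varphi:F\to X$ with $x(\varphi(s))=\lambda(s)$ for every anchor $s$.

A pattern is \emph{reduced} if no anchor has label $0$. Since $[x=0]=1-\sum_{c\ne0}[x=c]$, every linear combination of counts has a \emph{reduced form} $\sum_i\alpha_i\hom(P_i,\cdot)$, in which the $\alpha_i$ are nonzero and the $P_i$ are reduced and pairwise non-isomorphic. Such combinations include all subgraph and induced subgraph counts.

For $T\subseteq V(F)$, the graph $\torso(F,T)$ has node set $T$, and two nodes are adjacent in it if $F$ contains a path between them with no interior node in $T$. The \emph{torso treewidth} of $P$ is
\[
\ttw(P)=\min_{S\subseteq T\subseteq V(F)}\tw(\torso(F,T)).
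\]
A \emph{rooted triangle} in $P$ consists of three disjoint connected sets of nodes, each containing an anchor, with an edge between every two of them.

\subsubsection{Theory: Torso Treewidth Is the Exact Limit}

\begin{theorem}\label{thm:ceiling}
Let $k\ge1$.
\begin{itemize}
\item[(a)] The order-$k$ test separates two attributed graphs for some structural encoding if and only if some pattern $P$ with $\ttw(P)\le k$ has different counts in them.
\item[(b)] The task $\hom(P,\cdot)$ is $k$-expressible if and only if $\ttw(P)\le k$. A combination $\sum_i\alpha_i\hom(P_i,\cdot)$ in reduced form is $k$-expressible if and only if $\ttw(P_i)\le k$ for all $i$.
\item[(c)] $\ttw(P)\le1$ if and only if $P$ has no rooted triangle.
\end{itemize}
\end{theorem}

Appendix~\ref{app:ceiling} contains the proof. In the positive direction, the encoding counts the ways to place each component of $F-T$ given the images of its neighbours. For a fixed pattern this takes polynomial time, so unlimited computation in the encoder makes no further pattern countable. In the negative direction, we put two labellings on the \emph{same} graph, so that the encoder receives identical inputs. We then show that every comparison made by the test is matched by a true automorphism of that graph.

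\subsection{Tasks on a Subgraph Selected by the Features}

The \emph{core} of $(X,x)$ is the attributed subgraph induced by the nodes whose label is not $0$. A task \emph{ignores $0$} if its value depends only on the core. Any graph problem gives such a task, whether or not it involves counting.

The edges of the core are edges of $X$, so the encoder sees all of them. It can describe every path and every cycle of $X$, and it lacks only the knowledge of which nodes are selected. One might expect some encoding to help with at least some of these tasks, or to save some layers.

\subsubsection{Theory: Encodings Collapse to Message Passing}

\begin{theorem}\label{thm:collapse}
Let $k=1$ and $L\ge0$.
\begin{itemize}
\item[(a)] For every $m\ge1$ there is a graph $X_m$ with $m2^{m-1}$ nodes such that every $m$-node attributed graph $G$ with nonzero labels is the core of a labelling $x_G$ of $X_m$, and the following holds. If $G$ and $H$ have the same plain graph colour after $L$ rounds, then $(X_m,x_G)$ and $(X_m,x_H)$ have the same graph colour after $L$ rounds for every structural encoding.
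\item[(b)] A task that ignores $0$ is determined by $L$ rounds of the test with some structural encoding if and only if it is determined by $L$ rounds of the plain test.
\end{itemize}
\end{theorem}

We prove this in Appendix~\ref{app:collapse}. The graph $X_m$ replaces each node of $G$ by all $2^{m-1}$ ways of altering its adjacencies, and the labels select the unaltered copies. The difficulty is that the unselected nodes also compute, and between them they are adjacent to every subset of the core. We show that they learn nothing beyond the plain colours of $G$.

\subsection{Injecting Additional Tokens}

A different way to supply structure is to create tokens for it, such as the rings used by \citet{bodnar}. A \emph{structural lifting} assigns to each graph $X$, up to isomorphism, three things:
\begin{itemize}
\item a finite set of tokens that contains $V(X)$;
\item an action of $\Aut(X)$ on the tokens that extends its action on the nodes;
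\item an encoding of pairs of tokens that is invariant under this action.
\end{itemize}
New tokens start with a blank label, and the order-$1$ test runs on all tokens. The lifting \emph{expresses} $f$ if this test separates every two inputs on which $f$ differs. The definition covers virtual nodes, cell complexes, rewiring and coarsening, provided that they are equivariant and do not read the features.

\subsubsection{Theory: Quadratically Many Tokens Are Needed}

\begin{theorem}\label{thm:tokens}
Let $f$ be a linear combination of pattern counts that is not $1$-expressible. There is a constant $c>0$ such that every structural lifting that expresses $f$ uses at least $cn^2$ tokens on some $n$-node graph, for infinitely many $n$. Conversely, one token per node and one per edge suffice to count triangles with three anchors.
\end{theorem}

The proof, in Appendix~\ref{app:tokens}, uses graphs with $O(p)$ nodes on which $\mathrm{SL}_2(\FF_p)$ acts. Every nontrivial orbit of this group with fewer than $p(p-1)/2$ elements lies over the projective line. This restricts all small liftings at once.

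\section{Worked Examples}

\paragraph{Which Patterns Benefit from Encodings}
Table~\ref{tab:examples} applies Theorem~\ref{thm:ceiling}. The gain from encodings is unbounded for patterns with few anchors, and it is zero when every node is an anchor.

\begin{table}[h]
\centering
\caption{Smallest order $k\ge1$ at which a pattern can be counted. Here $F$ has at least one edge. Graph Transformers have order $1$.}
\label{tab:examples}
\begin{tabular}{lcc}
\toprule
Pattern & Plain test & Best encoding\\
\midrule
Any $F$ with at most two anchors & $\tw(F)$ & $1$\\
Cycle with at least three anchors & $2$ & $2$\\
Clique $K_r$ with $j\ge2$ anchors & $r-1$ & $j-1$\\
Any $F$ with every node an anchor & $\tw(F)$ & $\tw(F)$\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Small and Sparse Counterexamples}
Natural tasks fail on much smaller graphs than $X_m$. For $r\ge3$, take the nodes $(i,a,b)\in\mathbb{Z}_r\times\FF_2^2$ and join $(i,a,b)$ to $(i+1,b,c)$ for both values of $c$. This graph is $4$-regular and has $4r$ nodes. Selecting the nodes with $a=b$ gives two $r$-cycles. Reversing the selection at $i=0$ gives one $2r$-cycle. These are the labellings of Lemma~\ref{lem:host} for a fully anchored $r$-cycle, so no encoding separates them. Hence no Graph Transformer with a structural encoding decides whether the selected nodes induce a connected graph, a bipartite graph or a graph with a triangle, even on $12$ nodes. On $24$ nodes, none detects a six-ring of selected nodes.

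\paragraph{Letting the Encoding Read the Features}
RRWP computed on the core, with walks of length up to $n-1$, is nonzero exactly on pairs in the same component of the core. It therefore decides a task that no structural encoding decides, at the usual cost of RRWP.

\section{Conclusion}

We have determined how much expressive power structural encodings can give to Graph Transformers. They replace treewidth by torso treewidth, they give no advantage over message passing on a subgraph selected by the features, and subquadratically many additional tokens make no new pattern countable. To go further, a model must let the encoding read the features, break equivariance, or use higher-order interactions or many more tokens.

The results concern the worst case and rely on symmetric inputs. On a graph with no automorphisms, the orbit encoding identifies every node. Two questions remain open: whether the exponential size of $X_m$ is necessary, and whether Theorem~\ref{thm:collapse} holds for $k\ge2$. At those orders, Theorem~\ref{thm:ceiling} settles expressibility for combinations of pattern counts.

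\appendix

\section{Proofs of Theoretical Results}

We use two standard facts about treewidth. It does not increase under taking minors, and gluing two graphs of treewidth at most $k$ along a clique gives a graph of treewidth at most $k$.

\subsection{Duality for Torso Treewidth}

\begin{lemma}\label{lem:haven}
Suppose that $\ttw(F,S,\lambda)>k$. Then one can assign to every $Z\subseteq V(F)$ with $|Z|\le k+1$ a component $\beta(Z)$ of $F-Z$ that meets $S$, in such a way that $Z\subseteq Z'$ implies $\beta(Z')\subseteq\beta(Z)$.
\end{lemma}

\begin{proof}
Call $T\subseteq V(F)$ \emph{thin} if its torso has treewidth at most $k$, and call the components of $F-T$ its \emph{flaps}. By assumption, every thin set has a flap that meets $S$. So there is a family $\mathcal B$ of connected sets meeting $S$ that is closed under connected supersets and contains a flap of every thin set. Choose $\mathcal B$ minimal under inclusion.

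We claim that any two members of $\mathcal B$ intersect or are joined by an edge. Suppose that $C_1,C_2\in\mathcal B$ are not, and take both to be minimal members of $\mathcal B$. The family $\mathcal B\setminus\{C_i\}$ is still closed under connected supersets. Hence there is a thin set $T_i$ whose only flap in $\mathcal B$ is $C_i$.

Let $Z$ be a smallest set that avoids $C_1\cup C_2$ and separates $C_1$ from $C_2$. Write $V(F)=A_1\cup A_2$, where $A_1\cap A_2=Z$, no edge joins $A_1\setminus Z$ to $A_2\setminus Z$, and $A_i\cap C_i=\emptyset$. Put $T_i'=(T_i\cap A_i)\cup Z$, and let $H_i$ be $\torso(F[A_i],T_i')$ with a clique added on $Z$.

We show that $H_1$ is a minor of $\torso(F,T_1)$. By Menger's theorem there are disjoint paths $R_z$, $z\in Z$, such that $R_z$ runs from $z$ to the neighbourhood $N(C_1)\subseteq T_1$ and meets $A_1$ only in $z$. For $y\in T_1'\setminus Z$ put $R_y=\{y\}$. The sets $R_y\cap T_1$, $y\in T_1'$, are disjoint, nonempty and connected in $\torso(F,T_1)$. Those with $y\in Z$ are pairwise adjacent, because $N(C_1)$ is a clique of this torso. Any other edge $yy'$ of $H_1$ comes from a path in $F[A_1]$ whose interior avoids $T_1'$, and hence avoids $T_1$. Extending it along $R_y$ and $R_{y'}$ up to their first nodes in $T_1$ gives a torso edge between $R_y\cap T_1$ and $R_{y'}\cap T_1$. So $H_1$ is a minor as claimed, and $\tw(H_1)\le k$. In the same way $\tw(H_2)\le k$.

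The torso of $T=T_1'\cup T_2'$ is contained in the graph obtained by gluing $H_1$ and $H_2$ along $Z$, so $T$ is thin. Each flap of $T$ lies in some $A_i\setminus T_i$, and therefore inside a flap of $T_i$ other than $C_i$. By closure under supersets it is not in $\mathcal B$. This contradiction proves the claim.

Every set $Z$ of at most $k+1$ nodes is thin, so by the claim exactly one of its flaps lies in $\mathcal B$. Call it $\beta(Z)$. If $Z\subseteq Z'$, the flap of $Z$ containing $\beta(Z')$ lies in $\mathcal B$, so it equals $\beta(Z)$.
\end{proof}

\subsection{Two Labellings of One Graph}

The product $Y\times Q$ of two attributed graphs has nodes $(a,q)$, and two nodes are adjacent when both coordinates are adjacent. The label of $(a,q)$ is the common label of $a$ and $q$ if they agree, and $0$ otherwise. For reduced $P$ we have $\hom(P,Y\times Q)=\hom(P,Y)\hom(P,Q)$.

\begin{lemma}\label{lem:isolate}
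Let $f=\sum_i\alpha_i\hom(P_i,\cdot)$ be in reduced form. There is a finite set $\mathcal Q$ of attributed graphs with the following property. If $\hom(P_i,Y)\ne\hom(P_i,Y')$ for some $i$, then $f(Y\times Q)\ne f(Y'\times Q)$ for some $Q\in\mathcal Q$.
\end{lemma}

\begin{proof}
Regard a reduced pattern as an attributed graph by giving its wildcards label $0$. The functions $\hom(P_i,\cdot)$ are nonzero and multiplicative. They are also pairwise distinct, by the argument of \citet{lovasz}: if two were equal, inclusion--exclusion over induced subgraphs would give node-surjective homomorphisms between the two patterns in both directions, and so an isomorphism. Distinct nonzero multiplicative functions on a semigroup are linearly independent (Dedekind's lemma). Choose $\mathcal Q$ so that they remain independent on $\mathcal Q$. The conclusion follows from
\[
f(Y\times Q)-f(Y'\times Q)=\sum_i\alpha_i\big(\hom(P_i,Y)-\hom(P_i,Y')\big)\hom(P_i,Q).\qedhere
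\]
\end{proof}

\begin{lemma}\label{lem:host}
Let $P=(F,S,\lambda)$ be reduced with $\ttw(P)>k$. There are attributed graphs $Y=(X,x)$ and $Y'=(X,x')$ with $\hom(P,Y)>\hom(P,Y')$ that the order-$k$ test does not separate for any structural encoding. It does not separate $Y\times Q$ from $Y'\times Q$ either, for any $Q$.
\end{lemma}

\begin{proof}
Take $\beta$ from Lemma~\ref{lem:haven} and fix $s_0\in S\cap\beta(\emptyset)$. Let $E(v)$ be the set of edges of $F$ at $v$. The nodes of $X$ are the pairs $(v,h)$ with $v\in V(F)$ and $h\in\FF_2^{E(v)}$, where $h$ must have even weight if $v$ is a wildcard and is unrestricted if $v$ is an anchor. Join $(u,h)$ and $(v,h')$ if $uv\in E(F)$ and $h(uv)=h'(uv)$. Write $\pi(v,h)=v$.

The labelling $x$ gives $(v,h)$ the label $\lambda(v)$ if $v\in S$ and $h$ has even weight, and $0$ otherwise. The labelling $x'$ is defined in the same way, except that it requires odd weight at $v=s_0$.

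\emph{The counts differ.} Group the homomorphisms from $P$ by their composition $\varphi$ with $\pi$. This is an endomorphism of $F$ that maps anchors to anchors with the same label. For each such $\varphi$, the homomorphisms above it are the solutions of a linear system over $\FF_2$, which expresses agreement along edges and the parity conditions. The coefficient matrix is the same for $Y$ and $Y'$, and the system for $Y$ is homogeneous. So $Y$ has at least as many solutions as $Y'$, and it has at least one. For $\varphi=\mathrm{id}$, a solution for $Y'$ would be an edge set in which only $s_0$ has odd degree. No such set exists.

\emph{The colours agree.} For $y\in\FF_2^{E(F)}$, let $\partial y\in\FF_2^{V(F)}$ be its vector of degree parities, and let $e_v$ denote a unit vector. If $\partial y$ is supported in $S$, then $g_y(v,h)=(v,h+y|_{E(v)})$ is an automorphism of $X$. Call a pair $(\ba,\ba')$ of $k$-tuples \emph{linked} if
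\[
\ba'=g_y\ba\quad\text{for some $y$ with}\quad\partial y=e_{s_0}+e_r,\quad r\in S\cap\beta(\pi\ba),
\]
where $\pi\ba=\{\pi a_1,\dots,\pi a_k\}$. Linked pairs exist: for any $\ba$ and any $r\in S\cap\beta(\pi\ba)$, take for $y$ a path from $s_0$ to $r$ in $\beta(\emptyset)$.

We prove by induction on $t$ that, for every linked pair, $\chi^t(\ba)$ in $Y$ equals $\chi^t(\ba')$ in $Y'$. We have $x'(g_ya)=x(a)$ whenever $\pi a\ne r$. Since $r\notin\pi\ba$ and $g_y$ preserves $\psi_X$, the case $t=0$ holds.

For the inductive step, choose for each $v\in V(F)$ an anchor $r_v\in\beta(\pi\ba\cup\{v\})\subseteq\beta(\pi\ba)$. Let $y_v$ be the sum of $y$ and a path from $r$ to $r_v$ inside $\beta(\pi\ba)$. Then $\partial y_v=e_{s_0}+e_{r_v}$. The path avoids $\pi\ba$, so $g_{y_v}\ba=\ba'$. Define a bijection $b\mapsto b'$ of $V(X)$ by applying $g_{y_v}$ on $\pi^{-1}(v)$. For $v=\pi b$, the automorphism $g_{y_v}$ maps $(\ba,b)$ to $(\ba',b')$, so these tuples have the same encoding. Moreover $r_v\in\beta(\pi(\ba[i\leftarrow b]))$ for every $i$, so $(\ba[i\leftarrow b],\ba'[i\leftarrow b'])$ is linked. Hence the multisets in \eqref{eq:test} agree, which completes the induction.

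The colour $\chi^{t+k}$ of a single tuple determines the graph colour after $t$ rounds, since its entries can be replaced one at a time. So $Y$ and $Y'$ are not separated. The same argument applies to the products, with $\pi$ read from the first coordinate and $g_y\times\mathrm{id}$ in place of $g_y$.
\end{proof}

\subsection{The Exact Limit}\label{app:ceiling}

\begin{proof}[Proof of Theorem~\ref{thm:ceiling}]
(a) It suffices to consider the orbit encoding. For this encoding, induction on $t$ shows that $\chi^t(\ba)$ determines the colour of every reordering of $\ba$.

Suppose first that $\ttw(P)\le k$, as witnessed by $T$. Then
\[
\hom(P,(X,x))=\sum_{\varphi:T\to V(X)}\ \prod_{s\in S}[x(\varphi s)=\lambda(s)]\prod_{uv\in E(F[T])}[\varphi u\sim\varphi v]\ \prod_C h_C(\varphi|_{N(C)}),
\]
where $C$ runs over the components of $F-T$, and $h_C$ counts the extensions to $C$ that preserve all edges meeting $C$. Each factor depends on a clique of the torso, and the factors in the last two products are structural.

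Add unused variables if $|T|<k$, which multiplies the sum by a known power of $|V(X)|$. Then extend the torso to a $k$-tree, that is, a graph built from a $k$-clique by repeatedly joining a new node to an existing $k$-clique. Sum out the variables in the reverse order. We maintain that each factor is either a structural function of a clique or a function of the colour of a $k$-clique in some round. Suppose that the next variable has value $b$ and its remaining neighbours have values $\ba$. The factors containing it are functions of $\psi_X(\ba,b)$ and the colours $\chi^t(\ba[i\leftarrow b])$, for some $t$. So the sum of their product over $b$ is a function of $\chi^{t+1}(\ba)$. At the end we have a sum over all $k$-tuples of a function of their colours. Thus the graph colour determines the count.

Conversely, suppose that $(X,x)$ and $(X',x')$ have equal counts for all patterns of torso treewidth at most $k$. These include all patterns without anchors. Homomorphism counts from all graphs determine a graph up to isomorphism \citep{lovasz}, so we may assume $X=X'$. We now fix $X$ and let the labelling vary.

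An \emph{expression} has $k$ free variables and some bound variables, all ranging over $V(X)$. It is the sum, over the bound variables, of a product of label indicators $[x(z)=c]$ and orbit indicators $[(z_0,\dots,z_k)\in O]$, where $O$ is an orbit of $\Aut(X)$. Its \emph{variable graph} joins two variables if both are free or if they share an indicator. We require this graph to have treewidth at most $k$. The linear span $\mathcal W$ of the expressions contains the constants. It is closed under products, by gluing along the free variables.

We claim that the indicator of every colour lies in $\mathcal W$. This is clear in round $0$. In round $t+1$, the multiplicity of an entry $(O,c_1,\dots,c_k)$ of the multiset in \eqref{eq:test} is
\[
\sum_b[(\ba,b)\in O]\prod_{i=1}^k[\chi^t(\ba[i\leftarrow b])=c_i].
\]
This lies in $\mathcal W$, because it glues expressions along $k$-subsets of one $(k+1)$-clique. Its values lie in $\{0,\dots,|V(X)|\}$, so by polynomial interpolation the indicator of each value lies in $\mathcal W$. Only finitely many entries can occur, and the claim follows by taking products. Therefore the number of tuples of any given colour is a linear combination of expressions in which all variables are summed.

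It remains to turn these sums into counts. For $\mathbf o\in O$, the indicator $[\mathbf z\in O]$ is a constant multiple of the number of injective homomorphisms $X\to X$ that map $\mathbf o$ to $\mathbf z$. By M\"obius inversion over partitions of $V(X)$, it is a linear combination of homomorphism counts from quotients of $X$, with the image of $\mathbf o$ mapped to $\mathbf z$. Substitute this for every orbit indicator and expand. Each term attaches quotients of $X$ to the variables, with all new nodes being wildcards, and it may identify variables that share an indicator. Terms with a loop or with conflicting labels vanish. Every other term is a pattern count. The variables include all anchors of this pattern, and the torso on them is a minor of the variable graph. So the pattern has torso treewidth at most $k$. It follows that $x$ and $x'$ give the same graph colours.

(b) Sufficiency follows from (a). For a combination in reduced form, necessity follows from Lemmas~\ref{lem:host} and~\ref{lem:isolate}. For a single pattern $P=(F,S,\lambda)$, expand each indicator of label $0$. The resulting terms that retain all of $S$ as anchors have the common sign $(-1)^{|\lambda^{-1}(0)|}$, and the other terms have fewer anchors. So the reduced form contains a pattern with the same $F$ and $S$, and necessity follows.

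(c) If $B_1,B_2,B_3$ form a rooted triangle and $T\supseteq S$, then the sets $B_i\cap T$ are nonempty, connected and pairwise adjacent in the torso. So the torso is not a forest.

Conversely, suppose that there is no rooted triangle. We may assume that $F$ is connected. Let $T$ consist of $S$ and all nodes $v$ for which at least two components of $F-v$ meet $S$.

First, no block $B$ of $F$ contains three nodes $a,b,c$ of $T$. Otherwise $B$ is $2$-connected and has a cycle through $a$ and $b$. If $c$ is not on it, take two paths from $c$ to the cycle that share only $c$. If they end at $a$ and $b$, there is a cycle through all three nodes. If one ends elsewhere, contract it. In every case, cutting the cycle into arcs gives three disjoint, connected, pairwise adjacent subsets of $B$ containing $a$, $b$ and $c$ respectively. If $a\notin S$, add to its subset a component of $F-a$ that avoids $B$ and meets $S$, and do the same for $b$ and $c$. These components are disjoint, so we obtain a rooted triangle, a contradiction.

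Second, the ends $a,b$ of a torso edge lie in a common block. Otherwise some node $v$ separates them. Either $a\in S$, or some component of $F-a$ avoids $v$ and meets $S$. In both cases the component of $F-v$ containing $a$ meets $S$. The same holds for $b$. So $v\in T$, and $v$ lies on every path from $a$ to $b$, a contradiction.

Thus distinct torso edges lie in distinct blocks. The incidence graph of nodes and blocks is a tree, so the torso is a forest.
\end{proof}

\subsection{Collapse to Message Passing}\label{app:collapse}

\begin{proof}[Proof of Theorem~\ref{thm:collapse}]
(a) The nodes of $X_m$ are the pairs $(u,h)$ with $u\in[m]$ and $h\in\FF_2^{[m]\setminus\{u\}}$. Those with first entry $u$ form the \emph{fibre} of $u$. Join $(u,h)$ and $(v,h')$ if $u\ne v$ and $h(v)+h'(u)=1$.

\emph{Encodings on $X_m$.} For nodes $a=(u,h)$ and $b=(v,h')$, let $\rho(a,b)$ record whether $u=v$, together with the Hamming distance of $h$ and $h'$ if $u=v$, and the adjacency bit if $u\ne v$. Permutations of $[m]$ induce automorphisms of $X_m$. So does the \emph{flip} of a pair $\{u,v\}$, which toggles coordinate $v$ throughout the fibre of $u$ and coordinate $u$ throughout the fibre of $v$.

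Any pair of nodes can be brought to a normal form that depends only on $\rho$. If $u\ne v$, permute so that $(u,v)=(1,2)$, and use flips of pairs $\{1,w\}$ to make $h=0$. Then use flips of pairs $\{2,w\}$ with $w>2$ to clear every coordinate of $h'$ except $h'(1)$, which is now the adjacency bit. If $u=v$, make $u=1$ and $h=0$, and then sort the coordinates of $h'$. Hence every structural encoding on $X_m$ is a function of $\rho$.

\emph{The labelling.} Let $G$ have node set $[m]$ and adjacency matrix $A$ over $\FF_2$. Put $B(u,v)=A(u,v)$ for $u<v$ and $B(u,v)=0$ for $u>v$. Write $\langle u,\kappa\rangle$ for the node $(u,\kappa+B(u,\cdot))$. This change of coordinates preserves Hamming distances in each fibre. For $u\ne v$, the adjacency bit of $\langle u,\kappa\rangle$ and $\langle v,\kappa'\rangle$ is
\begin{equation}\label{eq:bit}
A(u,v)+\kappa(v)+\kappa'(u).
\end{equation}
Let $x_G$ give $\langle u,0\rangle$ the label of $u$, and give all other nodes label $0$. By \eqref{eq:bit}, its core is $G$.

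\emph{An invariant.} In what follows, ``determines'' always refers to a function that is the same for all $m$-node graphs $G$. The plain colours of $G$ can be written as follows, with $w^0(u)$ the label of $u$:
\[
\theta^{t+1}(u,v)=(A(u,v),w^t(v)),\qquad w^{t+1}(u)=\big(w^t(u),\ms{\theta^{t+1}(u,v):v\ne u}\big).
\]
Let $\theta^0$ be constant. Then for all $t\ge0$, the colour $w^t(u)$ determines $\ms{\theta^t(u,v):v\ne u}$, and $\theta^{t+1}(u,v)$ determines $\theta^t(u,v)$. Define
\[
c^t\langle u,\kappa\rangle=\big(w^t(u),\ \ms{(\kappa(v),\theta^t(u,v)):v\ne u}\big).
\]
We prove that $c^t(a)$ determines the colour $\chi^t(a)$ in $(X_m,x_G)$. For $t=0$, it determines the label of $a$, and $\psi(a,a)$ is constant. Also $c^{t+1}(a)$ determines $c^t(a)$. So for the inductive step it suffices to show that, for $a=\langle u,\kappa\rangle$, the value $c^{t+1}(a)$ determines
\begin{equation}\label{eq:multi}
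\ms{(\rho(a,b),c^t(b)):b\in V(X_m)}.
\end{equation}
We treat one fibre at a time. In each fibre $\kappa'$ ranges over \emph{all} binary vectors, so the contribution of the fibre does not change when its coordinates are renamed.

For $b=\langle u,\kappa'\rangle$, both $\rho(a,b)$ and $c^t(b)$ are determined by $w^t(u)$ and the multiset of triples $(\kappa(v),\kappa'(v),\theta^t(u,v))$. So the contribution of the fibre of $u$ depends only on $w^t(u)$ and the multiset of pairs $(\kappa(v),\theta^t(u,v))$, that is, on $c^t(a)$.

For the fibre of $v\ne u$, consider the multiset of pairs $(\kappa'(u),c^t\langle v,\kappa'\rangle)$ over all $\kappa'$. It depends only on $w^t(v)$, on $\ms{\theta^t(v,z):z\ne v}$, and on the value $\theta^t(v,u)$ at the distinguished coordinate. The second of these is determined by $w^t(v)$, and the third by $A(u,v)$ and $w^t(u)$. By \eqref{eq:bit}, we obtain $\rho(a,b)$ from $\kappa'(u)$ by adding $A(u,v)+\kappa(v)$. So the contribution of this fibre to \eqref{eq:multi} is determined by $w^t(u)$ and the pair $(\kappa(v),\theta^{t+1}(u,v))$. The value $c^{t+1}(a)$ contains $w^t(u)$ and the multiset of these pairs. This completes the induction.

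Finally, $w^L(u)$ determines the multiset of values of $c^L$ on the fibre of $u$, again because $\kappa$ ranges over all vectors. Hence the plain graph colour of $G$ after $L$ rounds determines the graph colour of $(X_m,x_G)$ after $L$ rounds.

(b) The plain test uses a structural encoding, which gives one direction. For the other, suppose that $f$ ignores $0$ and is determined by $L$ rounds with encoding $\psi$. Let $Y$ and $Y'$ have the same plain graph colour after $L$ rounds, and let $G$ and $H$ be their cores.

By induction on $t$, the plain colour of a core node after $t$ rounds in the whole graph determines its plain colour after $t$ rounds in the core: discard the entries with label $0$ from each multiset. So $G$ and $H$ have the same number $m$ of nodes and the same plain graph colour after $L$ rounds. If $m=0$, then $f(Y)=f(Y')$ directly. Otherwise (a) gives
\[
f(Y)=f(X_m,x_G)=f(X_m,x_H)=f(Y').\qedhere
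\]
\end{proof}

\subsection{Additional Tokens}\label{app:tokens}

Let $p\ge61$ be prime, and let $\Gamma=\mathrm{SL}_2(\FF_p)$, a group of order $p(p^2-1)$. For each of the $p+1$ lines $\ell$ through the origin of $\FF_p^2$, let $U_\ell$ be the subgroup that fixes $\ell$ pointwise. We use the following classical facts \citep{dickson}.
\begin{itemize}
\item The groups $U_\ell$ are the Sylow $p$-subgroups of $\Gamma$, and any two of them generate $\Gamma$.
\item The group $U_\ell$ is transitive on the lines other than $\ell$.
\item A subgroup of order prime to $p$ has order at most $\max\{2(p+1),120\}=2(p+1)$.
\end{itemize}
Suppose that $\Gamma$ acts on a set with fewer than $p(p-1)/2$ elements. Then every stabilizer has order greater than $2(p+1)$, so it contains some $U_\ell$. Thus each element is either fixed by $\Gamma$ or fixed by exactly one $U_\ell$. In the second case we say that it \emph{lies over} $\ell$. If $a$ lies over $\ell$, then $ga$ lies over $g\ell$.

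For $z\in\FF_p^\times$, let $\ell_1,\ell_2,\ell_3$ be the lines spanned by $(1,0)$, $(0,1)$ and $(-1,-z)$. Put $\tau_z(\ell_i)=i$, and put $\tau_z(\ell)=0$ for all other lines. The \emph{$z$-type} of an element consists of its $\Gamma$-orbit and, if it lies over a line $\ell$, the value $\tau_z(\ell)$.

\begin{lemma}\label{lem:types}
Let $\Gamma$ act on $X$ by automorphisms, and consider a structural lifting with fewer than $p(p-1)/2$ tokens on $X$. Let $x_z$, $z\in\FF_p^\times$, be labellings such that $x_z(a)$ is a fixed function of the $z$-type of $a$. Then the test on the tokens separates none of the inputs $(X,x_z)$.
\end{lemma}

\begin{proof}
The group $\Gamma$ acts on the tokens through $\Aut(X)$, and the encoding of $(a,b)$ is a function of the orbit $\Gamma(a,b)$. We claim that the multiset
\[
\ms{(\Gamma(a,b),\ \text{$z$-type of }b):b\text{ a token}}
\]
is a function of the $z$-type of $a$, and that this function does not depend on $z$.

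If $b$ is fixed by $\Gamma$, its entry depends only on $b$ and the orbit of $a$. For a nontrivial orbit $O$ and a line $\ell'$, let $M(a,O,\ell')$ be the multiset of orbits $\Gamma(a,b)$ with $b\in O$ lying over $\ell'$. Then $M(ga,O,g\ell')=M(a,O,\ell')$ for all $g\in\Gamma$. If $a$ is fixed by $\Gamma$, this multiset is therefore the same for all $\ell'$. If $a$ lies over $\ell$, it is the same for all $\ell'\ne\ell$, by the transitivity of $U_\ell$. Both this common value and $M(a,O,\ell)$ depend only on $O$ and the orbit of $a$. Finally, for every $z$ the map $\tau_z$ takes each of the values $1,2,3$ once and the value $0$ exactly $p-2$ times. This proves the claim.

By induction, $\chi^t(a)$ is a function of the $z$-type of $a$ that does not depend on $z$. The number of tokens of each type does not depend on $z$ either. So the graph colours agree.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tokens}]
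By Theorem~\ref{thm:ceiling}, the reduced form of $f$ contains a pattern $P=(F,S,\lambda)$ with a rooted triangle $B_1,B_2,B_3$. For each $i$, choose an anchor $s_i\in B_i$, a spanning tree of $B_i$, and one edge from $B_i$ to $B_{i+1}$, with indices modulo $3$.

Let $\Omega$ be the set of nonzero vectors of $\FF_p^2$ modulo multiplication by nonzero squares. It has $2(p+1)$ elements. Write $a\to b$ if $\det(a,b)$ is a nonzero square. This relation is well defined on $\Omega$ and is $\Gamma$-invariant. Define $X$ on $V(F)\times\Omega$ by joining, for each edge $uv$ of $F$, the following pairs $(u,a)$ and $(v,b)$:
\begin{itemize}
\item those with $a=b$, if $uv$ lies in one of the three spanning trees;
\item those with $a\to b$, if $uv$ is the chosen edge from $u\in B_i$ to $v\in B_{i+1}$;
\item all pairs, otherwise.
\end{itemize}
Let $x_z(v,a)=0$ if $v$ is a wildcard, or if $v=s_i$ and $a$ does not lie on $\ell_i$. In all other cases let $x_z(v,a)=\lambda(v)$.

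A homomorphism from $P$ of the form $v\mapsto(v,a_v)$ exists if and only if there are $a_i\in\Omega$ on $\ell_i$ with $a_1\to a_2\to a_3\to a_1$. For $z=1$, the three spanning vectors have this property. In general, if they are scaled by $t_1,t_2,t_3$, then the product of the three determinants is $(t_1t_2t_3)^2z$. So there is no such triple when $z$ is a nonsquare. Fix a nonsquare $z$.

Consider a homomorphism from $P$ whose projection to $V(F)$ is surjective. The projection is then an automorphism of $P$, and precomposing with its inverse gives a homomorphism of the form above. So such homomorphisms exist into $(X,x_1)$ and do not exist into $(X,x_z)$. By inclusion--exclusion, there is a nonempty $W\subseteq V(F)$ such that $P$ has different counts in the restrictions $Y_1$ and $Y_z$ of these inputs to $W\times\Omega$.

By Lemma~\ref{lem:isolate}, we have $f(Y_1\times Q)\ne f(Y_z\times Q)$ for some $Q$ in a finite set that depends only on $f$. These two inputs have the same underlying graph, and its number of nodes satisfies $2(p+1)\le n\le C_fp$ for a constant $C_f$. The group $\Gamma$ acts on this graph through the coordinate in $\Omega$. A node with coordinate $a$ lies over the line spanned by $a$, and its label is a fixed function of its type. By Lemma~\ref{lem:types}, a lifting that expresses $f$ has at least $p(p-1)/2\ge n^2/(4C_f^2)$ tokens on this graph. Since $p$ can be arbitrarily large, the lower bound follows.

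For the converse, add a token for each edge $uv$. Let the encoding of this token and a node $w$ record whether $w$ is an endpoint of the edge, a common neighbour of its endpoints, or neither. After one round, the token has the labels of $u$ and $v$ and the multiset of labels of their common neighbours. Summing over the edge tokens gives the count of every triangle with three anchors.
\end{proof}

\end{document}
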